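# Gaussian Domination of Failure Probabilities for Random Block Diagonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, Yap, Rozell and Wakin bounded the probability that a random block diagonal matrix distorts the energy of a fixed signal. Later work on Laplace transforms has sharpened the exponent in such bounds. We compare the probabilities themselves. Suppose the entries are independent and strictly subgaussian, and the blocks are either distinct or repeated. For every signal and every tolerance, the failure probability is at most $C\sqrt{1+\rho}$ times its value for Gaussian entries, with the same signal and the same tolerance. Here $C$ is an absolute constant, and $\rho$ is a normalized tolerance that is at most 16 throughout the small-deviation case of the original theorems. Strict subgaussianity is necessary, and the dependence on $\rho$ is optimal. For Gaussian entries and tolerances above an explicit threshold, we bound the failure probability by a two-sided chi-squared tail, with constant one. Together these results give the bound $Ce^{-\mathcal I}/\sqrt{1+\mathcal I}$ for strictly subgaussian entries and all tolerances, where $\mathcal I$ is the chi-squared large deviation exponent.

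**Index Terms**

Block diagonal matrices, Hanson–Wright inequality, strictly subgaussian variables, tail comparison, extremal probabilities

## I. Introduction

Distributed and streaming acquisition systems often compress each part of a signal separately. If $x\in\mathbb R^{NJ}$ has parts $x_1,\dots,x_J\in\mathbb R^N$, such a system applies
$$\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_J),\qquad \Phi_j\in\mathbb R^{M_j\times N}.$$
Park, Yap, Rozell and Wakin [1] studied two random models. A *Distinct Block Diagonal* (DBD) matrix has independent blocks. A *Repeated Block Diagonal* (RBD) matrix uses one $M\times N$ block $J$ times. In both, a block is $M_j^{-1/2}$ times an array $\xi$ of independent centered variables of variance one. For a unit vector $x$, the quantity of interest is
$$p_\xi(x,\epsilon)=P\big(\big|\|\Phi x\|_2^2-1\big|>\epsilon\big).$$
We write $p_g$ when the entries are Gaussian.

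The bounds in [1] involve a diversity measure $\Gamma$ and a largest weight $\beta$, both recalled in Section III. Put $\rho=\epsilon\beta\Gamma$. For strictly subgaussian DBD matrices and Gaussian RBD matrices, [1, Theorems III.1 and III.2] give
$$p_\xi(x,\epsilon)\le\begin{cases}2\exp(-\epsilon^2\Gamma/256),&\rho\le16,\\ 2\exp(-\epsilon/(16\beta)),&\rho\ge16.\end{cases}\tag{1}$$

Much better exponents are now known. They come from Chernoff's method, which overestimates the probability by an unbounded factor even for dense Gaussian matrices. Our main result avoids that loss. For strictly subgaussian entries, in both models and for every $\epsilon>0$,
$$p_\xi(x,\epsilon)\le C\sqrt{1+\rho}\;p_g(x,\epsilon).$$
We then identify an extremal law for the Gaussian problem when $\epsilon\ge3\sqrt{2/\Gamma}+23\beta$, and deduce an explicit replacement for (1).

Section II reviews earlier work. Section III states the results, and Sections IV and V apply them. The proofs are in the appendices.

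## II. Background and Related Work

Throughout, $c$ and $C$ are positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The letter $g$ denotes a standard Gaussian variable or vector, and $\|\cdot\|$ is the operator norm.

### A. Strictly Subgaussian Random Variables

**Definition II.1.** A variable $\xi$ of variance one is *strictly subgaussian* if $\mathbf Ee^{u\xi}\le e^{u^2/2}$ for all real $u$.

Gaussian variables, random signs and normalized uniform variables are examples. Symmetry is not required. Expansion at $u=0$ gives $\mathbf E\xi=\mathbf E\xi^3=0$ and $\mathbf E\xi^4\le3$.

### B. Bounds from Laplace Transforms

Achlioptas [2] obtained Gaussian-type exponents for dense sign matrices. The Hanson–Wright inequality [3] extends (1), with other constants, to subgaussian RBD matrices. Hsu, Kakade and Zhang [4] compared the Laplace transform of a positive semidefinite quadratic form with its Gaussian counterpart, which controls the upper tail.

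Recently Skórski [5] proved a Hanson–Wright inequality for strictly subgaussian variables with the optimal variance proxy $2\|A\|_F^2$ and scale $2\|A\|$. It covers both tails and indefinite $A$. With $\nu=1/(\beta^2\Gamma)$, it gives
$$p_\xi(x,\epsilon)\le2\exp\Big(-\frac\nu2\big(1+\rho-\sqrt{1+2\rho}\big)\Big).\tag{2}$$

### C. Comparisons of Probabilities

The closest precedent for our main theorem is due to Pinelis [6]. He bounded the upper tail of $\xi^TA\xi$ by a constant multiple of a chi-squared tail when $\xi$ consists of signs and $A$ is a projection. Talagrand [7] recovered the factor lost by Chernoff's method for sums of bounded independent variables. We follow his general plan of tilting and then proving anti-concentration. In our setting, tilting destroys independence.

Extremal tails of Gaussian quadratic forms were studied by Székely and Bakirov [8] and by Hallman [9]. Hallman identified a gamma law as extremal for one tail, in a region defined through inflection points. We borrow the idea of deforming the weights from this literature. We treat the two-sided event directly, without doubling a one-sided bound.

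We use two published facts about densities.

**Theorem II.1** (Kwaśnicki [10]). *Let $f$ be the density of the sum of a nondegenerate normal variable and finitely many gamma variables, all independent. Then $f^{(n)}$ changes sign exactly $n$ times, for every $n$.*

**Theorem II.2** (Götze, Naumov, Spokoiny and Ulyanov [11]). *If $d_1\ge d_2\ge\dots\ge0$, the density of $\sum_id_ig_i^2$ is at most $C(\sum_{i\ge1}d_i^2)^{-1/4}(\sum_{i\ge2}d_i^2)^{-1/4}$.*

## III. Main Concentration Inequalities

Fix a unit vector $x$. In both models $\|\Phi x\|_2^2=\xi^TA\xi$, where $A\succeq0$ and $\operatorname{tr}A=1$. Explicitly,
$$A_{\rm DBD}=\bigoplus_j\frac{I_{M_j}\otimes x_jx_j^T}{M_j},\qquad A_{\rm RBD}=\frac1M\,I_M\otimes\sum_jx_jx_j^T .$$
Define
$$\Gamma=\|A\|_F^{-2},\quad \beta=\|A\|,\quad \nu=\frac1{\beta^2\Gamma}\ge1,\quad \rho=\epsilon\beta\Gamma,\quad \mathcal I=\frac\nu2\big(\rho-\log(1+\rho)\big).$$
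For DBD matrices, $\Gamma^{-1}=\sum_j\|x_j\|_2^4/M_j$ and $\beta=\max_j\|x_j\|_2^2/M_j$. For RBD matrices, let $\lambda$ list the eigenvalues of $\sum_jx_jx_j^T$. Then $\beta=\|\lambda\|_\infty/M$, and $\Gamma=M/\|\lambda\|_2^2$ is the quantity called $\Lambda$ in [1].

### A. Strictly Subgaussian Entries

**Theorem III.1.** *Let $\xi$ have independent strictly subgaussian coordinates of variance one, not necessarily identically distributed. For every nonzero $A\succeq0$ and every $\epsilon>0$,*
$$P\big(|\xi^TA\xi-\operatorname{tr}A|>\epsilon\big)\le C\sqrt{1+\frac{\epsilon\|A\|}{\|A\|_F^2}}\;P\big(g^TAg-\operatorname{tr}A>\epsilon\big).$$
*In particular, DBD and RBD matrices with such entries satisfy*
$$p_\xi(x,\epsilon)\le C\sqrt{1+\rho}\;p_g(x,\epsilon).\tag{3}$$

The proof is in Appendix A.

The tolerance is the same on both sides of (3), so nothing is lost in the exponent. Throughout the first case of (1), Gaussian entries are the worst choice for each individual signal, up to an absolute factor in probability. The next result shows that the hypothesis and the factor $\sqrt{1+\rho}$ are both needed.

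**Proposition III.2.**

*(a) Let $J=M=N=1$, so that $\rho=\epsilon$. For every $\epsilon>0$, some strictly subgaussian law has $p_\xi\gtrsim e^{-\epsilon/2}\gtrsim\sqrt{1+\rho}\,p_g$.*

*(b) Suppose i.i.d. centered entries of variance one satisfy (3), with some finite constant, for all matrix sizes, signals and tolerances. Then they are strictly subgaussian.*

The proof is in Appendix B.

The DBD theorem of [1] also allows $\mathbf Ee^{u\xi}\le e^{\tau^2u^2/2}$ with $\tau>1$. By part (b), (3) cannot extend to that class. The upper-tail half of our proof does not use the variance, however. It therefore bounds $P(\|\Phi x\|_2^2>\tau^2(1+\epsilon))$ by the right side of (3).

### B. Gaussian Entries

For real $\nu>0$, let $\chi^2_\nu$ be a gamma variable with shape $\nu/2$ and scale 2.

**Theorem III.3.** *For Gaussian DBD and RBD matrices, if $\epsilon\ge3\sqrt{2/\Gamma}+23\beta$, then*
$$P\big(|g|>\epsilon\sqrt{\Gamma/2}\big)\le p_g(x,\epsilon)\le P\big(\beta|\chi_\nu^2-\nu|>\epsilon\big)\le\frac{2e^{-\mathcal I}}{\epsilon\sqrt{\pi\Gamma}}.\tag{4}$$

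The proof is in Appendix C.

Here $\sqrt{2/\Gamma}$ is the standard deviation of $\|\Phi x\|_2^2$. For integer $\nu$, the middle inequality is attained in a limit of DBD matrices. Give one block $\nu$ rows and energy $\nu\beta\le1$, and put the remaining energy in a block whose number of rows tends to infinity. For RBD matrices the same limit is available when $M$ divides $\nu$: take $\nu/M$ entries of $\lambda$ equal to $M\beta$ and let the others tend to zero.

### C. An Explicit Bound

**Corollary III.4.** *For DBD and RBD matrices with independent strictly subgaussian entries, and every $\epsilon>0$,*
$$p_\xi(x,\epsilon)\le\frac{C\,e^{-\mathcal I}}{\sqrt{1+\mathcal I}}.\tag{5}$$

*Proof.* We have $2\mathcal I\le\nu\rho^2/(1+\rho)=\epsilon^2\Gamma/(1+\rho)$. The claim is trivial when $\mathcal I$ is bounded by an absolute constant. Since $\beta\le\Gamma^{-1/2}$, this covers all $\epsilon$ below the threshold of Theorem III.3. In the remaining case, combine (3) and (4). ∎

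The exponent $\mathcal I$ exceeds those in (1) and (2), and (5) gains a further factor of order $\sqrt{1+\mathcal I}$. We have not computed $C$, so the gain over (2) is assured only once $\mathcal I$ exceeds an absolute constant.

For $\rho\le16$ and integer $\nu$, the limiting example above attains (5) up to an absolute factor. This follows from (12) below with $A=\beta I_\nu$. For $\nu=1$, Proposition III.2(a) attains (5) up to an absolute factor at every $\rho$.

## IV. Favorable Signal Classes

The best signals identified in [1] have block energies proportional to the $M_j$ in the DBD model. In the RBD model they have orthogonal blocks of equal energy. In both cases $\Gamma=\nu=1/\beta=m$, the total number of rows. For $\epsilon\le1$ and strictly subgaussian entries, Theorem III.1 gives
$$p_\xi(x,\epsilon)\le C\,P\big(|\chi_m^2/m-1|>\epsilon\big).$$
Thus, on these signals, one repeated block of random signs fails at most a constant times as often as a dense Gaussian matrix with $m$ rows.

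## V. Application to Finite Embeddings

Let $Q$ be a set of $n\ge2$ signals, let $0<\delta<1$, and put $L=\log(n^2/\delta)$. Suppose the entries are strictly subgaussian and every normalized difference of points of $Q$ has
$$\mathcal I\ge L-\tfrac12\log L+C.$$
By (5) and a union bound, $\Phi$ preserves all squared distances in $Q$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$. The bound $2e^{-\mathcal I}$ would not give the term $-\frac12\log L$.

## VI. Conclusion

For strictly subgaussian entries, the failure probability of a block diagonal matrix is controlled, signal by signal, by the Gaussian one. The loss is an absolute constant in the small-deviation case of [1] and grows at the optimal rate $\sqrt\rho$ beyond it. We have not determined the best constant in (3) or the smallest valid threshold in (4). Our proof also does not cover indefinite quadratic forms.

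## Appendix A: Proof of Theorem III.1

For $0\preceq H\prec I$, put
$$F_H(z)=\tfrac12(z^THz-\operatorname{tr}H),\qquad \Sigma_H=H(I-H)^{-1},$$
$$k(a)=\tfrac12\big(-a-\log(1-a)\big),\qquad K(H)=\operatorname{tr}k(H)=\log\mathbf Ee^{F_H(g)}.$$

Call a nonzero measure $\pi_i$ on $\mathbb R$ *dominated* if $\int e^{uz}d\pi_i\le e^{u^2/2}$ for all $u$. Its mass is at most one, and $\pi_i(|z|>r)\le2e^{-r^2/2}$. Let $\pi_i^y$ be the image of $e^{yz-y^2/2}\pi_i(dz)$ under $z\mapsto z-y$. This measure is again dominated.

For a product $\pi$ of dominated measures, any $H\succeq0$ and any vector $b$,
$$\int e^{z^THz/2+\langle b,z\rangle}d\pi\le\mathbf Ee^{g^THg/2+\langle b,g\rangle}.\tag{6}$$
As in [4], this follows from $e^{z^THz/2}=\mathbf Ee^{\langle H^{1/2}g,z\rangle}$. We also use
$$e^{F_H(z)-K(H)}=\mathbf Ee^{\langle h,z\rangle-\|h\|_2^2/2},\qquad h\sim\mathcal N(0,\Sigma_H).\tag{7}$$
Both sides of (7) are the density of $\mathcal N(0,(I-H)^{-1})$ relative to $\mathcal N(0,I)$.

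### 1) Anti-concentration under a product law

The first lemma uses the concentration-inequality form of Stein's method; see [12].

**Lemma A.1.** *Let $z_i$ be independent with $|z_i|\le R$, and let $\mathcal J$ be a set of indices. Suppose $\mathbf Ep(z_i)^2\ge c_0\mathbf Ep(g)^2$ for all polynomials $p$ of degree at most one, and of degree at most two when $i\in\mathcal J$. Let $W$ be symmetric, and suppose that for some $\kappa>0$,*
$$\|W\|\le1,\qquad \|W\|_F^2\le\kappa,\qquad \sum_{i\ne j}W_{ij}^2+\sum_{i\in\mathcal J}W_{ii}^2\ge\kappa/16.$$
*Then, for all $b$ and $u$, the variable $G=z^TWz+\langle b,z\rangle$ satisfies*
$$P(u\le G\le u+1)\le C(R,c_0)\sqrt{q/\kappa},\qquad q=\min\{P(G\ge u-1),\,P(G\le u+2)\}.$$

*Proof.* In this proof, constants may depend on $R$ and $c_0$. Let $z'$ be an independent copy of $z$, and let $\mathbf E'$ average over it. Replacing $z_i$ by $z_i'$ decreases $G$ by
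$$D_i=(z_i-z_i')\big(W_{ii}(z_i+z_i')+w_i\big),\qquad w_i=b_i+2\sum_{j\ne i}W_{ij}z_j.$$
Put $\delta_i=\mathbf E'\tanh D_i$, $t_i=\mathbf E'\tanh^2D_i$ and $T=\sum_it_i$.

*The mean of $T$.* With probability bounded below, $|z_i-z_i'|\gtrsim1$. Given such a pair, $D_i$ is an affine function of the other coordinates. Its $L^4$ and $L^2$ norms are comparable, and its second moment is $\gtrsim\sum_{j\ne i}W_{ij}^2$. This sum is at most one, so the Paley–Zygmund inequality gives $\mathbf Et_i\gtrsim\sum_{j\ne i}W_{ij}^2$.

If $i\in\mathcal J$, condition instead on $w_i$. The mean and the supremum of $D_i^2$ are then both of order $W_{ii}^2+w_i^2$, so $\mathbf Et_i\gtrsim W_{ii}^2$. Hence $\mathbf ET\gtrsim\kappa$.

*The second moment of $\sum_i\delta_i$.* Let $\mathbf E_i$ average over $z_i$. Antisymmetry gives $\mathbf E_i\delta_i=0$. For $i\ne j$ it follows that
$$\mathbf E\delta_i\delta_j=\mathbf E(\delta_i-\mathbf E_j\delta_i)(\delta_j-\mathbf E_i\delta_j)\lesssim W_{ij}^2.$$
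Since $\delta_i^2\le t_i$, we get $\mathbf E(\sum_i\delta_i)^2\lesssim\mathbf ET$.

*The variance of $T$.* View $t_i$ as a function of $(z_i,w_i)$. Then $|\partial_wt_i|\lesssim\sqrt{t_i}$ and $|\partial_w^2t_i|\lesssim1$. Resampling $z_j$ changes $T$ by at most
$$t_j+\tilde t_j+C\Big|\sum_{i\ne j}W_{ij}\partial_wt_i\Big|+C\sum_iW_{ij}^2,$$
where $\tilde t_j$ is the new value of $t_j$. The off-diagonal part of $W$ has norm at most 2. The Efron–Stein inequality therefore gives $\operatorname{Var}T\lesssim\mathbf ET+\kappa\lesssim\mathbf ET$.

*Conclusion.* Let $\phi$ be continuous, with slope one on $[u-1,u+2]$ and slope zero elsewhere. Choose its additive constant so that it vanishes on one side and $\mathbf E\phi(G)^2\le9q$. By exchangeability,
$$2\,\mathbf E\Big[\phi(G)\sum_i\delta_i\Big]=\sum_i\mathbf E\big[\tanh(D_i)\,(\phi(G)-\phi(G-D_i))\big]\ge\mathbf E\big[T\,1_{\{u\le G\le u+1\}}\big].$$
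Cauchy–Schwarz now gives $\mathbf ET\cdot P(u\le G\le u+1)\lesssim\sqrt{q\,\mathbf ET}$. ∎

### 2) The Laplace transform for the lower tail

We eliminate one coordinate at a time. Coordinatewise tilting estimates also underlie [5].

**Lemma A.2.** *Let $\xi$ be as in Theorem III.1 and let $0\preceq H\prec I$. There are numbers $0\le a_i\le H_{ii}$ such that, with $\Delta=\sum_i(H_{ii}-a_i)$,*
$$\sum_ia_i^2+2\Delta\le\|H\|_F^2,\qquad \log\mathbf Ee^{-F_H(\xi)}\le K(H)-\frac18\sum_i(3-\mathbf E\xi_i^4)a_i^2.$$

*Proof.* Let $\ell(x)=\cosh w+x\sinh w$. We first show that for $0\le s<1/2$ and $x\ne\pm1$,
$$D(x):=\frac{e^{wx+s(1-x^2)}-\ell(x)}{1-x^2}\le e^{w^2/2}\frac{s}{1-2s}.\tag{8}$$
By symmetry and continuity, assume $w>0$.

*Case $x<-1$.* Here $\ell(x)\le e^{wx}\le1$, so $D\le s$.

*Case $|x|<1$.* With $r=e^s-1$,
$$D\le re^{wx}-\frac{\ell(x)-e^{wx}}{1-x^2}.$$
For $x\le0$ this is at most $r$. For $x\ge0$, the power series in $w$ shows that the fraction is at least $w^2/2$. Also $e^w-e^{w^2/2}\le e^w(w-w^2/2)\le ew/2$. Hence
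$$D\le re^{w^2/2}+\tfrac12erw-\tfrac12w^2\le e^{w^2/2}(r+r^2).$$
Finally, $r+r^2\le se^{2s}\le s/(1-2s)$.

*Case $x>1$.* Put $v=x^2-1$ and $d=s-w/(x+1)$. Then
$$D=(s-d)\frac{\sinh w}w+e^w\,\frac{1-e^{-dv}}v.$$
If $d\le0$, this is at most $s\sinh(w)/w\le se^{w^2/2}$. If $d>0$, use the three inequalities
$$e^w\le e^{w^2/2}(1+w),\qquad \frac{1-e^{-dv}}v\le\frac d{1+dv/2},\qquad d\Big(w-\frac{dv}2\Big)\le\frac{s^2}2.$$
The last holds because its left side equals $y(s-y/2)$ with $y=d(x+1)$. Together they give $D\le e^{w^2/2}(s+s^2/2)$. This proves (8).

Since $\mathbf E(1-\xi_i^2)\ell(\xi_i)=0$, the $s$-derivative of $\mathbf Ee^{w\xi_i+s(1-\xi_i^2)}$ equals $\mathbf E(1-\xi_i^2)^2D(\xi_i)$, where the integrand is zero at $\xi_i=\pm1$. Integrating (8) over $0\le s\le a/2$ gives, for $0\le a<1$,
$$\mathbf Ee^{w\xi_i-a(\xi_i^2-1)/2}\le\exp\Big(\frac{w^2}2+\frac{\mathbf E\xi_i^4-1}2\,k(a)\Big).\tag{9}$$

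Start from $H^{(1)}=H$ and define recursively
$$H^{(i)}=\begin{pmatrix}a_i&b_i^T\\ b_i&C_i\end{pmatrix},\qquad H^{(i+1)}=C_i-b_ib_i^T.$$
Because $b_ib_i^T\preceq a_iC_i$, we have $0\preceq H^{(i+1)}\preceq C_i$. Taking traces gives $\Delta=\sum_i\|b_i\|_2^2$. Taking Frobenius norms gives the first assertion.

Applying (9) to each coordinate in turn yields
$$\log\mathbf Ee^{-F_H(\xi)}\le\sum_i\frac{\mathbf E\xi_i^4-1}2\,k(a_i)+\frac\Delta2.$$
The function $k_3(a)=k(a)-a^2/4$ is nonnegative, increasing and convex. Thus $\sum_ik_3(a_i)\le\sum_ik_3(H_{ii})\le\operatorname{tr}k_3(H)$. With the first assertion, this gives $\sum_ik(a_i)+\Delta/2\le K(H)$. The second assertion follows from $k(a)\ge a^2/4$. ∎

### 3) Anti-concentration after tilting

**Lemma A.3.** *Let $0\preceq W\preceq I/2$ and $\kappa=\|W\|_F^2>0$. Let $\pi$ be a product of dominated measures, and put $\mu=e^{\pm F_W-K(W)}\pi$. For the minus sign, assume also that each $\pi_i$ is a strictly subgaussian probability law of variance one. Then, for all $b$ and $u$, the function $G=z^TWz+\langle b,z\rangle$ satisfies*
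$$\mu(u\le G\le u+1)\lesssim\sqrt{q/\kappa},\qquad q=\min\{\mu(G\ge u-1),\,\mu(G\le u+2)\}.$$

*Proof.* By (6) and Lemma A.2, $\mu$ has mass at most one. Any event of measure $O(1/\kappa)$ may be discarded, since its intersection with $\{u\le G\le u+1\}$ has measure at most $\min(q,C/\kappa)\lesssim\sqrt{q/\kappa}$.

Define
$$\chi_i(h)=1-\int e^{hz-h^2/2}d\pi_i\ \ge0.$$
For $r\ge1$ we have $\chi_i^{(r)}(h)=-\int\mathrm{He}_r\,d\pi_i^h$, where $\mathrm{He}_r$ is the monic Hermite polynomial. The first five derivatives are therefore bounded by absolute constants. Nonnegativity and the bound on $\chi_i''$ give $(\chi_i')^2\lesssim\chi_i$.

Fix a small absolute $\eta>0$ and divide the indices into three classes:

- $\mathcal J_2$ contains those with $|\chi_i^{(r)}(0)|\le\eta$ for all $0\le r\le4$.
- $\mathcal J_1$ contains the other indices for which this holds for all $0\le r\le2$.
- $\mathcal J_0$ contains the rest.

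For $i\in\mathcal J_n$ with $n=1,2$, the moments of $\pi_i$ up to order $2n$ are within $C\eta$ of the Gaussian moments. Choose $\eta$ so small that, for all $R$ above an absolute constant,
$$\int_{-R}^Rp^2\,d\pi_i\ge\tfrac12\mathbf Ep(g)^2\qquad(i\in\mathcal J_n,\ \deg p\le n,\ n=1,2).\tag{10}$$
Put $v_i=(W^2)_{ii}\le W_{ii}/2$. For $\mathcal F\subset\mathcal J_1\cup\mathcal J_2$, define
$$\kappa(\mathcal F)=\sum_{i\ne j\in\mathcal F}W_{ij}^2+\sum_{i\in\mathcal F\cap\mathcal J_2}W_{ii}^2,\qquad\kappa_0=\kappa(\mathcal J_1\cup\mathcal J_2).$$

*Case 1: $\kappa_0\le\kappa/8$.* We show that the total mass of $\mu$ is $O(1/\kappa)$.

For the plus sign, (7) bounds the mass by $\mathbf Ee^{-U}$, where $U=\sum_i\chi_i(h_i)$ and $h\sim\mathcal N(0,\Sigma_W)$. Note that $W\preceq\Sigma_W\preceq I$. Let $i\in\mathcal J_{n-1}$ with $n=1,2$. Taylor's formula and equivalence of norms on polynomials of degree at most $2n$ give, for $0<s\le1$,
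$$\int_{-1}^1\chi_i(sx)\,dx=\int_{-1}^1|\chi_i(sx)|\,dx\ge c\eta s^{2n}-Cs^{2n+1}.$$
Hence $\mathbf E\chi_i(sg)\gtrsim s^{2n}$ for $s$ up to some absolute $s_0$. The same holds for $s_0\le s\le1$, because the density of $sg$ is then bounded below on $[-s_0,s_0]$. Consequently
$$\mathbf EU\gtrsim\sum_{i\in\mathcal J_0}W_{ii}+\sum_{i\in\mathcal J_1}W_{ii}^2\ge\kappa-\kappa_0.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}U\lesssim\mathbf EU$. By Chebyshev's inequality, $\mathbf Ee^{-U}\lesssim1/\kappa$.

For the minus sign, $\mathcal J_0$ is empty and $3-\mathbf E\xi_i^4>\eta$ on $\mathcal J_1$. Apply Lemma A.2 to $W$. Since $W_{ii}+a_i\le1$, we have $\sum_i(W_{ii}^2-a_i^2)\le\Delta$. The first assertion of that lemma then gives $\Delta\le\sum_{i\ne j}W_{ij}^2\le\kappa_0$. Hence $\sum_{i\in\mathcal J_1}a_i^2\ge\kappa-2\kappa_0$, and the mass is at most $e^{-c\kappa}$.

*Case 2: $\kappa_0>\kappa/8$.* We write $\mu$ as a mixture of product measures by the Hubbard–Stratonovich device, as in [13]. Put $V=I\pm W$. Adjoin an independent Gaussian vector $g$ and set $h=Vz+V^{1/2}g$. Completing the square shows that, given $h$, the $z_i$ are independent with laws proportional to $e^{h_iz-z^2/2}\pi_i(dz)$.

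The function $Z=\sum_iv_i(z_i^2+h_i^2)$ is a positive semidefinite form in $(z,g)$, with norm at most 2 and trace at most $5\kappa$. By (6), $\int e^{Z/8}\le e^{2\kappa}$ under $\pi\otimes\mathcal N(0,I)$. By (6) or Lemma A.2 applied to $3W/2$, we also have $\int(d\mu/d\pi)^{3/2}d\pi\le e^{C\kappa}$. Hölder's inequality gives $\mu(Z>C_1\kappa)\le e^{-\kappa}$ for an absolute $C_1$.

Choose an absolute $R$ that satisfies (10) and $R^2\ge32C_1$. Let
$$\mathcal F=\{i\in\mathcal J_1\cup\mathcal J_2:\ |z_i|\le R,\ |h_i|\le R\}.$$
If $Z\le C_1\kappa$, then $\kappa(\mathcal F)\ge\kappa_0-2Z/R^2\ge\kappa/16$. We may therefore discard the event $\{\kappa(\mathcal F)<\kappa/16\}$.

Condition on $h$, on $\mathcal F$, and on the $z_i$ with $i\notin\mathcal F$. The remaining coordinates are independent and lie in $[-R,R]$. On that interval their laws have density at least $e^{-3R^2}$ relative to $\pi_i$. By (10), Lemma A.1 applies to the submatrix of $W$ indexed by $\mathcal F$. The conditioned coordinates only change $b$ and $u$. Integrating the resulting bound and using Cauchy–Schwarz completes the proof. ∎

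### 4) Weighted chi-squared variables near their mean

**Lemma A.4.** *Let $X=\sum_id_i(g_i^2-1)$, with $d_1\ge d_2\ge\dots\ge0$ and $\sum_id_i^2=1$. The density of $X$ is at least $c$ on $[-c,c]$, and $P(|X|\le r)\lesssim r$ for all $r>0$.*

*Proof.* By Theorem II.1 with $n=1$, the law of $X$ is a weak limit of unimodal laws, so it is unimodal. Since $\mathbf EX=0$, $\mathbf EX^2=2$ and $\mathbf EX^4\le60$, each of $[-C,-c]$ and $[c,C]$ has probability bounded below. Unimodality gives the first claim.

Fix a small absolute $\eta>0$. If $d_1^2\le1-\eta$, the second claim follows from Theorem II.2. Otherwise $X$ is within $O(\sqrt\eta)$ of $g_1^2-1$ in $L^2$. The latter has a strictly decreasing density on $(-1,\infty)$. For small $\eta$, therefore,
$$P(-0.9\le X\le-0.7)>P(-0.7\le X\le-0.5).$$
The density of $X$ is thus nonincreasing on $[-1/2,\infty)$, and so is at most 4 on $[-1/4,\infty)$. ∎

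### 5) Proof of the theorem

Choose $\theta\in(0,1/(2\beta))$ so that $H=2\theta A$ and $t=\theta\epsilon$ satisfy
$$t=\tfrac12\operatorname{tr}H^2(I-H)^{-1}.$$
This is possible because the right side divided by $\theta$ increases continuously from 0 to $\infty$. The event to be bounded is $\{|F_H(\xi)|>t\}$.

Put $\kappa=\|H\|_F^2$ and $s=\|\Sigma_H\|_F$. If $\|H\|\le1/2$, then $t\le\kappa$. Otherwise $t/\kappa=\rho/(2\|H\|)\le\rho$. Thus
$$\kappa\le2t,\qquad t/\kappa\le1+\rho,\qquad s^2\le\frac{2t}{1-\|H\|}.\tag{11}$$

*Gaussian lower bound.* Under the tilted law $\mathcal N(0,(I-H)^{-1})$, the variable $F_H-t$ is distributed as $X=\frac12(g^T\Sigma_Hg-\operatorname{tr}\Sigma_H)$. By Lemma A.4,
$$P(F_H(g)>t)=e^{K(H)-t}\,\mathbf Ee^{-X}1_{\{X>0\}}\gtrsim\frac{e^{K(H)-t}}{1+s}.\tag{12}$$

If $t\le1$, then $\|H\|$ is bounded away from one and $s\lesssim1$. The probability in (12) is then bounded below, and the theorem is trivial. Assume from now on that $t\ge1$. Then $\kappa\ge1/4$ and $s\ge1/2$. By (11) and (12), it suffices to prove
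$$P(|F_H(\xi)|>t)\lesssim\frac{e^{K(H)-t}}{\sqrt\kappa}\cdot\frac{\sqrt t}s.\tag{13}$$

*Lower tail.* Obtain $W$ from $H$ by replacing each eigenvalue $a$ with $\min(a,1/2)$. Then $\|W\|_F^2\ge\kappa/4$ and $F_H\ge F_W-\frac12\operatorname{tr}(H-W)$. Undo the tilt in Lemma A.3 with the minus sign, and sum the geometric series over consecutive intervals. This gives
$$P(F_H(\xi)<-t)\lesssim\kappa^{-1/2}e^{\operatorname{tr}\bar k(H)-t},\qquad \bar k(a)=k\big(\min(a,\tfrac12)\big)+\tfrac12\big(a-\tfrac12\big)_+.$$
On $[0,1)$ the function $\bar k$ is bounded and $\bar k\le k$. Also $e^{-k(a)}=e^{a/2}\sqrt{1-a}$. Considering the largest eigenvalue and using (11), we obtain
$$e^{\operatorname{tr}\bar k(H)-K(H)}\lesssim\sqrt{1-\|H\|}\lesssim\sqrt t/s.$$
This proves the lower-tail half of (13).

*Upper tail.* Now put $W=H/2$. Let $\pi$ be the law of $\xi$, and let $y\sim\mathcal N(0,\Sigma_H-\Sigma_W)$. In (7), write $h$ as $y$ plus an independent $\mathcal N(0,\Sigma_W)$ vector. This shows that $e^{F_H-K(H)}\pi$ is the average over $y$ of the image of
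$$\mu_y=e^{F_W-K(W)}\pi^y$$
under $z\mapsto y+z$. Define
$$Y=\tfrac12y^THy,\quad Z=Y-\mathbf EY,\quad G=z^TWz+\langle Hy,z\rangle,\quad \bar G=\operatorname{tr}W(I-W)^{-1}.$$
Then $F_H(y+z)-t=Z+G-\bar G$. Moreover $\mathbf EY\le t$ and $\|Hy\|_2^2\le2Y$.

For $|r|\le1/8$ we have $(1+2r)W\succeq0$. So (6) bounds the Laplace transform of $G$ under $\mu_y$ by the one under $\mathcal N(0,(I-W)^{-1})$, which gives
$$\int e^{r(G-\bar G)}d\mu_y\le e^{Cr^2(\kappa+Y)}.$$
Take $|r|=1/(16\sqrt{\kappa+Y})$ to bound $q$ in Lemma A.3. For every integer $j\ge0$, we get
$$\mu_y\big(j\le Z+G-\bar G\le j+1\big)\lesssim\kappa^{-1/2}e^{j/16}\exp\Big(-\frac{|Z|}{32\sqrt{\kappa+Y}}\Big).$$
Put $\zeta=|Z|/\sqrt t$. Since $\kappa+Y\le3t+|Z|$ and $t\ge1$, we have $|Z|/\sqrt{\kappa+Y}\ge\zeta/\sqrt{3+\zeta}$. Multiply by $e^{-j}$, sum over $j$, and average over $y$:
$$P(F_H(\xi)>t)\lesssim\frac{e^{K(H)-t}}{\sqrt\kappa}\;\mathbf E\exp\Big(-\frac{\zeta}{32\sqrt{3+\zeta}}\Big).$$

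Let $\sigma_Y$ be the standard deviation of $Y$. Lemma A.4 gives $P(\zeta\le r)\lesssim r\sqrt t/\sigma_Y$ for all $r>0$. The last expectation is therefore $\lesssim\min(1,\sqrt t/\sigma_Y)$.

An eigenvalue $a$ of $H$ contributes to $Y$ a squared standard normal variable with weight $a^2/(4(1-a)(1-a/2))$. Since $a/(1-a)=a+a^2/(1-a)$,
$$s\lesssim\sqrt\kappa+\sigma_Y\lesssim\sqrt t+\sigma_Y.$$
Hence $\min(1,\sqrt t/\sigma_Y)\lesssim\sqrt t/s$. This proves (13). ∎

## Appendix B: Proof of Proposition III.2

(a) Let $r^2=2+\epsilon$ and $p=\frac12e^{-r^2/2}$. Let $\xi$ be symmetric, with $|\xi|=r$ with probability $p$ and $|\xi|=a$ otherwise. Since $pr^2<1$, we can choose $a\in(0,1)$ so that the variance is one. For $n\ge2$,
$$\mathbf E\xi^{2n}\le1+\tfrac12(2n/e)^n\le1+\tfrac12(2n-1)!!\le(2n-1)!!.$$
Thus $\xi$ is strictly subgaussian. Its failure probability is at least $p$, whereas $p_g\lesssim e^{-\epsilon/2}/\sqrt{1+\epsilon}$.

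(b) Fix $v>0$. Take $J=M=1$, $x=N^{-1/2}(1,\dots,1)$ and $1+\epsilon=v^2N$. Then (3) implies
$$\limsup_{N\to\infty}\frac1N\log P\Big(\Big|\frac1N\sum_{i\le N}\xi_i\Big|>v\Big)\le-\frac{v^2}2.$$
By the lower bound in Cramér's theorem, the Legendre transform of $\log\mathbf Ee^{u\xi}$ is at least $y^2/2$ at every $y$. Convex duality gives $\log\mathbf Ee^{u\xi}\le u^2/2$. ∎

## Appendix C: Proof of Theorem III.3

For a variable $X$ with smooth density $f$, put $u_n=(-1)^nf^{(n)}$. Let $h_n$ be the largest zero of $\mathrm{He}_n$, so that $h_3=\sqrt3$ and $h_5=\sqrt{5+\sqrt{10}}<2.86$. It is also the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$.

A centered gamma variable with variance $v$ and scale $b$ has log-Laplace transform
$$v\int_0^1\frac{s\omega^2}{1-bs\omega}\,ds.\tag{14}$$
We interpret scale $b=0$ as a normal variable.

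**Lemma C.1.** *Let $X$ be $m$ plus a finite sum of independent centered gamma variables, with variances $v_i>0$ and scales $b_i\in[0,B]$. Suppose at least one scale is zero. Let $v\ge\max(\sum_iv_i,\,2B^2)$. For $n\in\{3,5\}$, every sign change of $u_n$ lies within $h_n\sqrt v+5B$ of $m$.*

*Proof.* Let $u_k^b$ be the convolution of $u_k$ with the exponential law of mean $b$, with $u_k^0=u_k$. Transforms and (14) give
$$(x-m)u_k=ku_{k-1}+\sum_iv_iu_{k+1}^{b_i},\qquad u_k^b=u_k+b\,u_{k+1}^b.\tag{15}$$
By Theorem II.1, $u_n$ has exactly $n$ sign changes.

*The last sign change $z$.* Integration from $+\infty$ shows that $u_0,\dots,u_n$ have a common sign on $[z,\infty)$. That sign is positive, because $u_0=f$.

We claim that $u_n^b(z)\le0$. This is clear for $b=0$. For $b>0$, the function $e^{x/b}u_n^b(x)$ vanishes at $-\infty$ and has derivative $b^{-1}e^{x/b}u_n(x)$. It therefore has $n+1$ intervals of monotonicity and no sign change in the first. By Rolle's theorem, $u_n^b$ changes sign at least $n$ times. So the function changes sign in the last interval, where it increases. This proves the claim.

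Evaluating (15) at $z$ now gives, for $0\le k<n$,
$$(z-m)u_k\le ku_{k-1}+v\sum_{j=1}^{n-1-k}B^{j-1}u_{k+j}.$$
Let $(y_k)_{k<n}$ be the nonnegative unit vector proportional to $(v^{k/2}u_k(z)/\sqrt{k!})_{k<n}$. Rescale the $k$th inequality accordingly, multiply it by $y_k$, and sum:
$$z-m\le h_n\sqrt v+B\sum_{j\ge2}\Big(\frac B{\sqrt v}\Big)^{j-2}\sum_k\sqrt{\frac{(k+j)!}{k!}}\;y_ky_{k+j}.$$
For $n\le5$, the inner sums for $j=2,3,4$ are at most $\sqrt{14}/2$, $\sqrt6$ and $\sqrt6$. Since $B/\sqrt v\le2^{-1/2}$, the last term is at most $5B$.

*The first sign change $z$.* Put $p_k=(-1)^ku_k$ and $p_k^b=(-1)^ku_k^b$. For $k\le n$, these functions are nonnegative on $(-\infty,z]$. By (15), $p_k^b(z)\le p_k(z)$ for $k<n$.

Since $p_n(z)=0$, we have $p_n^b(z)=-b\,p_{n+1}^b(z)$. Hence $p_{n+1}^b(z)\le0$ for $b>0$, and by continuity also for $b=0$. The case $k=n$ of (15) reads $-\sum_iv_ip_{n+1}^{b_i}(z)=np_{n-1}(z)$. Therefore $\sum_iv_ip_n^{b_i}(z)\le nBp_{n-1}(z)$. At $z$ we obtain
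$$(m-z)p_k\le kp_{k-1}+vp_{k+1}\quad(k\le n-2),$$
$$(m-z)p_{n-1}\le(n-1)p_{n-2}+nBp_{n-1}.$$
The same rescaling gives $m-z\le h_n\sqrt v+nB$. ∎

*Proof of the theorem.* Let $w_i$ be the positive eigenvalues of $A$. Put $B=2\beta$ and $v_i=2w_i^2$, so that $\sum_iv_i=2/\Gamma$. For scales $b_i\in[0,B]$ and a small $\tau>0$, let $X_{\mathbf b}$ be $\tau g$ plus independent centered gamma variables with variances $v_i$ and scales $b_i$. Let $Z_r$ be an independent gamma variable with shape $r$ and scale one. Write
$$O_n(X)=u_n(\epsilon)-u_n(-\epsilon).$$

For odd $n$, the function $u_n$ is nonnegative to the right of its sign changes and nonpositive to the left. For $0\le a\le B$, Lemma C.1 therefore gives
$$O_5(X_{\mathbf b}+aZ_2)\ge0,\qquad O_3(X_{\mathbf b}+aZ_3)\ge0,\tag{16}$$
provided that $\epsilon$ is at least
$$\max\Big\{7B+h_5\sqrt{2/\Gamma+\tau^2+2B^2},\ \ 8B+h_3\sqrt{2/\Gamma+\tau^2+3B^2}\Big\}.$$
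Our hypothesis $\epsilon\ge3\sqrt{2/\Gamma}+11.5B$ ensures this for small $\tau$.

The $b$-derivative of (14) is $v\omega^3\int_0^1s^2(1-bs\omega)^{-2}ds$. Fourier inversion, justified by the term $\tau g$, gives
$$\partial_{b_i}O_2(X_{\mathbf b})=v_i\int_0^1s^2\,O_5(X_{\mathbf b}+sb_iZ_2)\,ds,$$
$$\partial_aO_2(X_{\mathbf b}+aZ_2)=2\,O_3(X_{\mathbf b}+aZ_3),$$
$$\partial_{b_i}P(|X_{\mathbf b}|>\epsilon)=v_i\int_0^1s^2\,O_2(X_{\mathbf b}+sb_iZ_2)\,ds.$$
At $\mathbf b=0$ the density is even, so $O_2(X_{\mathbf 0})=0$. The first two identities and (16) then give $O_2(X_{\mathbf b}+aZ_2)\ge0$. By the third identity, $P(|X_{\mathbf b}|>\epsilon)$ is nondecreasing in every $b_i$.

Compare the choices $b_i=0$, $b_i=2w_i$ and $b_i=B$, and let $\tau\to0$. The three limits are $\sqrt{2/\Gamma}\,g$, $g^TAg-\operatorname{tr}A$ and $\beta(\chi^2_\nu-\nu)$. This proves the first two inequalities in (4).

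Finally, let $f$ be the gamma density with shape $\alpha=\nu/2$ and scale one. Then
$$\int_x^\infty(y-\alpha)f(y)\,dy=\int_0^x(\alpha-y)f(y)\,dy=xf(x).$$
Each tail beyond a point $x=\alpha(1\pm\rho)>0$ is therefore at most $xf(x)/(\alpha\rho)$. Stirling's lower bound gives $xf(x)\le\sqrt{\alpha/(2\pi)}\,e^{-\mathcal I}$ at these points. Since $\rho\sqrt\nu=\epsilon\sqrt\Gamma$, the last inequality in (4) follows. ∎
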